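# Identifying Direct and Indirect Effects by Splitting the Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl (2001) showed that natural direct and indirect effects are identifiable when certain separation conditions hold in the causal diagram. The argument passes from the diagram to independencies among counterfactuals, and from these to a formula. This paper replaces the first passage by one elementary lemma: the error terms split into two blocks, one driving the outcome and the other the mediator, which remain independent given the covariates. The resulting proof covers experimental and nonexperimental studies. It invokes no twin network, no $do$-calculus and no soundness theorem for $d$-separation. The second passage already has a proof of a few lines, which is given in full but is not improved upon.

## 1 INTRODUCTION

The natural direct effect of $X$ on $Y$ is the expected change in $Y$ when $X$ moves from $x^*$ to $x$ while each unit keeps the value of the mediator $Z$ that it would have had under $x^*$ (Robins and Greenland 1992; Pearl 2001). Since no unit is seen under both treatments, it is not evident that data can determine this quantity.

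Pearl's identification theorem says when they can, and it has two forms. The *counterfactual* form (his Theorem 1) assumes that $Y_{xz}$ is independent of $Z_{x^*}$ given covariates $W$. The *graphical* form (Theorem 1 with his Eq. (11), and Corollary 1) assumes only separation conditions in the diagram. Pearl names the latter as the target of his analysis.

Nearly all the work lies in the graphical form, and Pearl delegates it to three earlier results:

- the graphical representation of counterfactuals (Balke and Pearl 1994; Pearl 2000, Chapter 7);
- the soundness of $d$-separation (Verma and Pearl 1988);
- the theorem on identification of sequential plans (Pearl and Robins 1995).

Later treatments answer more general questions by factorizing over districts (Shpitser 2013), by expanding the graph (Robins, Richardson and Shpitser 2020), or by building multi-world networks (Correa and Bareinboim 2024). In small diagrams, by contrast, the independence can be read directly off the structural equations (Steen and Vansteelandt 2018, Sections 3.2 and 4.2).

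This paper shows that the direct reading works in every diagram that meets Pearl's conditions. One lemma, proved from the definitions in three short steps, does the work of all three results above.[^1]

Both forms of the theorem are proved at full strength, but only for the graphical form do I claim a proof simpler than the complete proofs known to me. For the counterfactual form taken alone, I have found nothing essentially simpler than the existing argument. The version given here rests on the same identity as the covariance formula of Yu, Ge and Elwert (2024, Proposition 2).

Section 2 explains the idea through an example. Section 3.1 fixes notation and Section 3.2 proves the counterfactual form. Section 3.3 proves the lemma, and Sections 3.4 and 3.5 apply it to direct and indirect effects.

[^1]: The ingredients are known. Step 1 is one direction of Darwiche's (2009) pruning test, a form of which Fritz and Klingler (2023) and Di Guardia et al. (2026) use to prove soundness of $d$-separation for a single distribution. Step 3 is the rectangle property of communication protocols (Kushilevitz and Nisan 1997), obtained by repeating the rule now called weak union (Dawid 1979). The contribution here is to apply them to the error terms, which all interventions share, so that one split serves every counterfactual world at once.

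## 2 CONCEPTUAL ANALYSIS

### 2.1 Two Clerks

Take Pearl's example of a drug $X$ that affects recovery $Y$ both directly and through aspirin intake $Z$. Add two unmeasured traits: pain sensitivity $A$, which affects $Z$, and immune strength $B$, which affects $Y$. Add also two baseline records: migraine history $W_1$, which depends on $A$, and past sick leave $W_2$, which depends on $B$ and $W_1$. Both records may affect $Z$ and $Y$.

Two clerks can simulate a patient between them. The first privately draws the error terms of $A$, $W_1$ and $Z$, and the second draws those of $B$, $W_2$ and $Y$. The first computes $W_1$ and announces it. The second then computes $W_2$ and announces it.

No further exchange is needed. The first clerk can now say how much aspirin the patient would take under any treatment. The second can say how the patient would fare under any treatment and any dose of aspirin.

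### 2.2 Why Announcements Preserve Independence

The two draws are independent at the start. A listener who hears the first announcement learns something about the first draw alone, so the draws remain independent. The second announcement, given the first, concerns the second draw alone, and again independence survives. Given both records, then, any answer of one clerk is independent of any answer of the other, even if the two were asked about incompatible treatments.

Had $W_2$ depended directly on both $A$ and $B$, neither clerk could have computed it. Pearl's separation condition excludes such obstructions, as we now show.

## 3 FORMAL ANALYSIS

### 3.1 Notation

A causal model consists of a finite directed acyclic graph $G$ and a measurable equation $V=f_V(PA_V,U_V)$ for each node, with mutually independent errors $U_V$. Unmeasured common causes are included as nodes. For a set $S$ of nodes, $U_S$ is the collection of their errors. We write $V_s$ for the value of $V$ under $do(s)$, that is, when the equations of $S$ are replaced by $S=s$. Each node counts as its own descendant.

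Solving the equations in causal order shows that $V_s=V$ when $V$ is not a descendant of $S$. We also have the law of composition,

$$T_s=t \quad\Longrightarrow\quad V_{st}=V_s. \tag{1}$$

Indeed, when $T_s=t$, the solution under $do(s)$ satisfies the equations under $do(s,t)$, and these have only one solution.

A *path* has distinct nodes and may traverse arrows in either direction. An interior node is a *collider* if both adjacent arrows point into it. A set $W$ *blocks* the path if some interior noncollider is in $W$, or some collider has no descendant in $W$. We write $(Y\perp\!\!\!\perp Z\mid W)_H$ if $W$ blocks every path between $Y$ and $Z$ in the graph $H$. Underlining a set in a subscript of $G$ deletes the arrows leaving it, and overlining deletes the arrows entering it.

Except in Lemma 1, $X$ is the treatment, $Y$ is a real-valued response, and $Z$ is a set of intermediate variables between them. Covariates are measured variables other than these. The natural effects are

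$$NDE=E(Y_{x,Z_{x^*}})-E(Y_{x^*}),\qquad NIE=E(Y_{x^*,Z_x})-E(Y_{x^*}).$$

All responses are assumed integrable. As in Pearl's formulas, $Z$ is discrete. In Theorems 1–3, $W$ may be arbitrary, with $\sum_w$ read as an integral.

### 3.2 From Independence to the Formula (review)

**Theorem 1** (*Counterfactual form; Pearl 2001*)
*Let $W$ be a set of covariates containing no descendant of $X$ or $Z$, and suppose that*

$$Y_{xz}\perp\!\!\!\perp Z_{x^*}\mid W\qquad\text{for all } x \text{ and } z. \tag{2}$$

*Then the natural direct effect is experimentally identifiable, and*

$$NDE=\sum_{w,z}\big[E(Y_{xz}|w)-E(Y_{x^*z}|w)\big]P(Z_{x^*}=z|w)P(w). \tag{3}$$

**Proof**
For any $x$ and $x'$ we have $Y_{x,Z_{x'}}=\sum_z Y_{xz}\,\mathbf 1\{Z_{x'}=z\}$. Whenever the two factors of each term are independent given $W$, taking expectations yields

$$E(Y_{x,Z_{x'}})=\sum_{w,z}E(Y_{xz}|w)P(Z_{x'}=z|w)P(w). \tag{4}$$

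Sum and expectation commute because the absolute values of the terms add up to the integrable variable $|Y_{x,Z_{x'}}|$. By (1), $Y_{x^*}=Y_{x^*,Z_{x^*}}$, so (3) is (4) at $(x,x^*)$ minus (4) at $(x^*,x^*)$.

Interventions on $X$ and $Z$ leave $W$ unchanged. They therefore reveal the laws of $(Y_{xz},W)$ and $(Z_{x^*},W)$, and hence every factor of (3). □

If those factors are identifiable from nonexperimental data, then so is (3). This is Pearl's Theorem 2.

### 3.3 Splitting the Errors

**Lemma 1** (*Splitting*)
*Let $X,Z,Y,W$ be any disjoint sets of nodes, with arbitrary ranges, where $X$ and $W$ may be empty. Suppose that $W$ contains no descendant of $X$ or $Z$, and that*

$$(Y\perp\!\!\!\perp Z\mid W)_{G_{\underline{XZ}}}. \tag{5}$$

*Then $Y_{xz}\perp\!\!\!\perp Z_{x'}\mid W$ for all $x$, $x'$ and $z$.*

**Proof**
Delete from $G$ all arrows leaving $X\cup Z\cup W$. In what remains, keep only $Y\cup Z\cup W$ and their ancestors. Call the result $K$.

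*Step 1: No path of $K$ joins $Y$ to $Z$.* Otherwise, choose such a path $p$ with the fewest colliders. No noncollider of $p$ is in $W$, since no arrow of $K$ leaves $W$. By (5), some collider $C$ of $p$ has no descendant in $W$ in $G_{\underline{XZ}}$, and hence none in $K$. Since $C$ was kept, a directed path $q$ of $K$ leads from $C$ to $Y$ or to $Z$.

Say $q$ ends in $Y$; the other case is symmetric. Let $D$ be the last node of $q$ on the part of $p$ that runs from $C$ to its end in $Z$. Follow $q$ backward from its end to $D$, and then follow $p$ to its end in $Z$. The colliders of this new path are those of $p$ strictly beyond $D$. They do not include $C$, which contradicts the choice of $p$.

*Step 2: Each side can be computed from its own errors and $W$.* Let $L$ be the union of the components of $K$ that meet $Y$, and let $R$ be the rest of $K$. Then $Y\subseteq L$, $Z\subseteq R$ and $W\subseteq L\cup R$. A parent in $G$ of a node of $K$ lies either in the same component or in $X\cup Z\cup W$. Hence

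$$PA_L\subseteq L\cup W\cup X\cup Z,\qquad PA_R\subseteq R\cup W\cup X.$$

Fix a causal order, and recall that interventions on $X$ and $Z$ do not change $W$. Successive substitution gives:

(a) Under $do(x,z)$, each node of $L$ is a function of $U_L$ and the members of $W$ that precede it.

(b) Under $do(x')$, each node of $R$ is a function of $U_R$ and the members of $W$ that precede it.

*Step 3: $U_L\perp\!\!\!\perp U_R\mid W$.* The two blocks are independent at the outset. Reveal the members of $W$ in causal order, and suppose that the blocks are independent given the members $T$ revealed so far. By (a) or (b), the next member $V$ is a function of $T$ and one block, say $U_L$. For every bounded measurable $h$,

$$E[h(U_R)\mid U_L,T,V]=E[h(U_R)\mid U_L,T]=E[h(U_R)\mid T].$$

The right side depends on $T$ alone, so the blocks are independent given $(T,V)$. Induction completes the step.

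Finally, $Y_{xz}$ is a function of $(U_L,W)$ by (a), and $Z_{x'}$ is a function of $(U_R,W)$ by (b). They are therefore independent given $W$. □

In words, $L$ and $R$ are the two clerks of Section 2, and $W$ is the list of their announcements.

### 3.4 Natural Direct Effects: Identification

**Theorem 2** (*Graphical form, experimental data*)
*If the covariates $W$ contain no descendant of $X$ or $Z$ and satisfy (5), then the natural direct effect is experimentally identifiable and equals (3).*

**Proof**
Lemma 1 gives (2), and Theorem 1 applies. □

The nonexperimental criterion, Pearl's Corollary 1, follows from the same lemma with the roles of the variables permuted. We write it for discrete treatment and covariates, under the positivity assumption that is implicit in the original: $P(x|w_0,w_1)$, $P(x|w_0,w_3)$ and $P(z|x,w_0,w_1,w_2)$ are positive for the treatment and mediator values concerned.

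**Corollary 1** (*Graphical form, nonexperimental data*)
*The natural direct effect is identifiable from nonexperimental data if sets of covariates $W_0,\dots,W_3$ satisfy:*

(i) $(Y\perp\!\!\!\perp Z\mid W_0)_{G_{\underline{XZ}}}$;

(ii) $(Y\perp\!\!\!\perp X\mid W_0,W_1)_{G_{\underline X\overline Z}}$;

(iii) $(Y\perp\!\!\!\perp Z\mid X,W_0,W_1,W_2)_{G_{\underline Z}}$;

(iv) $(Z\perp\!\!\!\perp X\mid W_0,W_3)_{G_{\underline X}}$;

(v) *no descendant of $X$ lies in $W_0\cup W_1\cup W_3$, and no descendant of $Z$ lies in $W_2$.*

**Proof**
The separation in (ii) also holds in $G_{\underline{XZ}}$. There the nodes of $Z$ have no children and are not conditioned on. An unblocked path from $Y$ to $X$ would therefore avoid $Z$, as would the directed paths from its colliders to $W_0\cup W_1$. It would then be unblocked in $G_{\underline X\overline Z}$ too.

Since $Z$ descends from $X$, neither $X$ nor any member of $W_0\cup W_1$ descends from $Z$. In particular $X_z=X$. Lemma 1 now applies four times:

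| Condition | Sets in the roles of $(X,Z,Y)$ | Conclusion |
|---|---|---|
| (i) | $(X,Z,Y)$ | $Y_{xz}\perp\!\!\!\perp Z_{x'}\mid W_0$ |
| (ii) | $(Z,X,Y)$ | $Y_{xz}\perp\!\!\!\perp X\mid W_0,W_1$ |
| (iii) | $(\emptyset,Z,Y)$ | $Y_z\perp\!\!\!\perp Z\mid X,W_0,W_1,W_2$ |
| (iv) | $(\emptyset,X,Z)$ | $Z_x\perp\!\!\!\perp X\mid W_0,W_3$ |

The first row gives (3) with $W=W_0$. The second and third rows, each combined with (1), give in turn

$$
\begin{aligned}
E(Y_{xz}|w_0)&=\sum_{w_1}E(Y_z|x,w_0,w_1)P(w_1|w_0)\\
&=\sum_{w_1,w_2}E(Y|x,z,w_0,w_1,w_2)P(w_2|x,w_0,w_1)P(w_1|w_0).
\end{aligned}\tag{6}
$$

The fourth row and (1) give

$$P(Z_x=z|w_0)=\sum_{w_3}P(z|x,w_0,w_3)P(w_3|w_0). \tag{7}$$

Used at $x$ and at $x^*$, these express every factor of (3) through the observed distribution. □

**Corollary 2** (*Markovian models*)
*Let all nodes be measured, let $Z$ be the parents of $Y$ other than $X$, and let $S$ be a back-door set, that is, a set of nondescendants of $X$ with $(Z\perp\!\!\!\perp X\mid S)_{G_{\underline X}}$. Then, under positivity,*

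$$NDE=\sum_{s,z}\big[E(Y|x,z)-E(Y|x^*,z)\big]P(z|x^*,s)P(s).$$

**Proof**
Here $Y_{xz}=f_Y(x,z,U_Y)$, and $U_Y$ is independent of $(X,Z,Z_{x^*})$. So (2) holds with $W=\emptyset$, and $E(Y_{xz})=E(Y|x,z)$. The argument for (7), with $W_0=\emptyset$ and $W_3=S$, supplies the remaining factor of (3). □

The discreteness of $Z$ cannot simply be dropped from Theorem 1. Let $A$ be latent and uniform on $[0,1]$, and set $Z=X+A$ and $Y=X\cdot\mathbf 1\{Z=A\}$. Each $Y_{xz}$ vanishes almost surely, so (2) holds with $W=\emptyset$ and the integral version of (3) is $0$. Yet $NDE=1$ for $x=1$ and $x^*=0$.

The splitting argument avoids this difficulty. Under (5), Step 2 writes $Y_{xz}$ as a jointly measurable function of $(z,U_L,W)$, and Step 3 makes $Z_{x'}$ independent of the whole block $U_L$ given $W$. For discrete $W$, Fubini's theorem within each stratum gives (4) with an integral over $z$. Theorem 2 thus extends to continuous mediators.

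### 3.5 Natural Indirect Effects: Identification

**Theorem 3** (*Indirect effects; Pearl's Theorem 4*)
*Let the covariates $W$ contain no descendant of $X$ or $Z$, and suppose that $Y_{x^*z}\perp\!\!\!\perp Z_x\mid W$ for all $x$ and $z$, as is the case under (5). Then the natural indirect effect is experimentally identifiable, and*

$$NIE=\sum_{w,z}E(Y_{x^*z}|w)\big[P(Z_x=z|w)-P(Z_{x^*}=z|w)\big]P(w).$$

*It is identifiable from nonexperimental data whenever these factors are, and in particular under the conditions of Corollary 1.*

**Proof**
Subtract (4) at $(x^*,x^*)$ from (4) at $(x^*,x)$. Lemma 1 shows that (5) supplies the required independence. The factors are obtained from experiments as in Theorem 1, or from (6) and (7). □

## 4 CONCLUSIONS

Pearl's separation condition divides the errors into two blocks in such a way that each covariate is computed from one block and the earlier covariates. Conditioning on the covariates therefore leaves the blocks independent. Because the division does not depend on the values assigned by an intervention, independence across worlds takes no more effort to prove than independence within one. The cross-world condition and the three no-confounding conditions are thus four instances of one lemma, and the identification formulas follow by taking expectations.

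## References

Balke, A. and Pearl, J. (1994). Probabilistic evaluation of counterfactual queries. *Proceedings of AAAI-94*.

Correa, J. and Bareinboim, E. (2024). Counterfactual graphical models: constraints and inference. Technical Report R-115, Columbia University.

Darwiche, A. (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society B* 41, 1–31.

Di Guardia, R., Ehrhard, T., Evrard, J. and Faggian, C. (2026). Bayesian networks and proof-nets: the proof-theory of Bayesian inference. arXiv:2602.04045.

Fritz, T. and Klingler, A. (2023). The d-separation criterion in categorical probability. arXiv:2207.05740.

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Pearl, J. (2000). *Causality*. Cambridge University Press.

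Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI-01*. arXiv:1301.2300.

Pearl, J. and Robins, J. M. (1995). Probabilistic evaluation of sequential plans from causal models with hidden variables. *Proceedings of UAI-95*.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

Robins, J. M., Richardson, T. S. and Shpitser, I. (2020). An interventionist approach to mediation analysis. arXiv:2008.06019.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37. arXiv:1205.0241.

Steen, J. and Vansteelandt, S. (2018). Graphical models for mediation analysis. arXiv:1801.06069.

Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *Proceedings of UAI-88*.

Yu, A., Ge, L. and Elwert, F. (2024). When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671.
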